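\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\done}{\hfill$\blacksquare$}
\title{Lyapunov Spectrum of Underdamped Langevin Dynamics in High Dimensions and the Irreducible Error of Numerical Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the upper part of the Lyapunov spectrum of the underdamped Langevin dynamics for a class of nonconvex potentials in arbitrary dimension $d$. The potential is a sum of one-dimensional terms and a dense quadratic interaction of small strength $g$, as in the soft-spin Sherrington--Kirkpatrick model. Let $\Lambda(r)$ be the $L^r$ growth rate of the tangent process of one uncoupled coordinate. For every damping rate, and uniformly in $d$, the $k$-th Lyapunov exponent tends to $\Lambda(r)$ as $g\to0$ with $\frac1r=\frac12+\frac{\log(1/g)}{\log(d/k)}$ fixed. For double wells at low temperature, an arbitrarily weak interaction therefore makes a positive fraction of the exponents positive, even when all exponents of the uncoupled system are negative. In this regime no numerical integrator, with deterministic or stochastic gradients, converges strongly uniformly in time. Moreover, common random numbers fail to cancel a fraction of the statistical error that depends on neither the time step nor the dimension.
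\end{abstract}

\noindent\textbf{Keywords} underdamped Langevin dynamics, tangent process, Lyapunov spectrum, extensive chaos, statistical error\\[6pt]
\textbf{MSC2020} 37H15, 60H35, 65C30

\section{Introduction}

Ensemble averages in molecular dynamics and Bayesian inference are integrals $\pi(f)$ with respect to a Boltzmann distribution
\[
\pi(x,v)\propto e^{-H(x,v)},\qquad H(x,v)=\frac{|v|^2}{2}+U(x),\qquad x,v\in\R^d .
\]
They are often approximated by time averages along a discretization of the underdamped Langevin dynamics
\begin{equation}\label{uld}
\dot x_t=v_t,\qquad \dot v_t=-\nabla U(x_t)-\gamma v_t+\sqrt{2\gamma}\,\dot B_t ,
\end{equation}
with damping rate $\gamma>0$ and Brownian motion $B$. A small error made at time $s$ is carried to time $t$ by the \emph{tangent process} $D_{s,t}=\partial(x_t,v_t)/\partial(x_s,v_s)$, which solves
\[
\partial_tD_{s,t}=\begin{pmatrix}O_d&I_d\\-\nabla^2U(x_t)&-\gamma I_d\end{pmatrix}D_{s,t},\qquad D_{s,s}=I_{2d}.
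\]
The exponential growth rates $\lambda_1\ge\dots\ge\lambda_{2d}$ of the singular values of $D_{0,t}$ are the \emph{Lyapunov exponents}.

If $U$ is strongly convex and $\gamma$ is large, the tangent process decays. Ye and Zhou \cite{YZ} used this to bound the Hessian of a discrete Poisson solution. They obtained the statistical error $\mathcal O(h^{2p}+\frac1{Nh})$ for $N$ steps of size $h$ of an integrator of strong order $p$, and left the behavior of the tangent process for nonconvex $U$ unresolved. The same decay underlies long-time strong error bounds \cite{SSZ}, multilevel and unbiased estimators \cite{GMSVZ,CLPW}, extrapolation in the time step \cite{LPP}, and sensitivity estimators \cite{AJLR,CKLP}. One would like to use these tools for problems that are both nonconvex and high-dimensional.

We study the tangent process for the potentials
\begin{equation}\label{pot}
U(x)=\sum_{i=1}^du(x^i)+\frac g2\,x\cdot Ax .
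\end{equation}
Here $u$ may be nonconvex, $g>0$ is small, and $A$ is a dense symmetric matrix of norm at most one. Random signs in $A$ give a soft-spin Sherrington--Kirkpatrick model \cite{SZ}. Let $J_{0,t}\in\R^{2\times2}$ be the tangent process of one uncoupled coordinate, and put
\[
\Lambda(r)=\lim_{t\to\infty}\frac1{rt}\log\E\|J_{0,t}\|^r,\qquad \sigma(r)=\frac{2r}{2-r}.
\]
If $\Lambda(2)>0$, let $r_*=\inf\{r>0:\Lambda(r)>0\}$ and $\sigma_*=\sigma(r_*)$. Our results can be summarized as follows; precise statements are in Sections~\ref{s5} to \ref{s7}.\\[6pt]
\textbf{Theorem~\ref{t1}.} For every $\gamma>0$ and $r\in(0,2)$, as $g\to0$ and uniformly in $d$,
\[
\lambda_k=\Lambda(r)+o(1)\qquad\text{when}\qquad \frac1r=\frac12+\frac{\log(1/g)}{\log(d/k)} .
\]
\textbf{Theorem~\ref{t2}.} If $\Lambda$ changes sign on $(0,2)$ and $d$ is large, the number of positive Lyapunov exponents is $g^{\sigma_*+o(1)}d$.\\[6pt]
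\textbf{Theorem~\ref{t3}.} If $\Lambda(2)>0$ and $d$ is large, every numerical integrator has long-time mean square error at least $g^{\sigma_*+o(1)}$ per coordinate, however small its time step is. At least the same fraction of the statistical error of the virial cannot be reproduced from the noise that the integrator uses.\\[6pt]
\textbf{Theorem~\ref{t4}.} A double well at low temperature has $\Lambda(2)>0$, for every $\gamma>0$. For large $\gamma$ it also has $\Lambda(1)<0$, and $\Lambda(r)\to(1-\frac1r)\mu$ for $r\ge1$ as the temperature vanishes. Here $\mu$ is the unstable eigenvalue at the barrier.\\[6pt]
Thus the almost sure exponents of the large system trace out the moment exponents of a single coordinate. An event that is rare for one coordinate always occurs somewhere, and the interaction passes its effect on to the others.

There are two main lines of earlier work.

The first consists of rigorous results for a fixed system. Synchronization of trajectories by common noise was observed in \cite{FH}. Flandoli, Gess and Scheutzow \cite{FGS} proved it, together with $\lambda_1<0$, for several classes of equations with additive noise. Positivity of $\lambda_1$ is harder to establish. It is known, for example, for weakly damped Euler-like systems \cite{BBPS} and for a Hopf normal form with large shear \cite{CE}, and synchronization is known to fail for Brownian motion reflected by a ball in a large three-dimensional torus \cite{BCP}. Error analysis for nonconvex potentials avoids the long-time tangent process, by reflection couplings \cite{EGZ,Schuh} or by a Bismut--Elworthy--Li formula \cite{YZh}. The latter supplies the Hessian bound for which convexity was used in \cite{YZ,LYZ}. These methods control distributions, but they do not compare trajectories with the same noise.

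The second consists of predictions in physics. Daido \cite{Daido} found that a weak coupling $g$ shifts the exponents of chaotic maps by an amount of order $1/\log(1/g)$. Takeuchi et al.\ \cite{TCGPT} argued that the top exponent of a large globally coupled system exceeds that of one unit. Their value is $\Lambda(1)$ in a diffusion approximation. Cook and Derrida \cite{CD} used directed polymers to express the top exponent of products of sparse random matrices through moments of the entries. Growth of the number of positive exponents in proportion to the system size, now called extensive chaos, goes back to Ruelle \cite{Ruelle}.

In this paper we measure a tangent vector by the larger of its $\ell^r$ norm and a small multiple of its $\ell^2$ norm. We show that this quantity grows at the rate $\Lambda(r)$ over a short time, for every shape of the vector and with an exponentially small failure probability. The distinction between spread and nearly sparse vectors is borrowed from random matrix theory \cite{RV}. Because the estimate holds for all vectors, it can be iterated indefinitely. In particular, the limit $t\to\infty$ is taken at finite $d$, and no mean-field limit is used.

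The rigorous results above concern the sign of one exponent or the occurrence of synchronization. Theorem~\ref{t1} gives the values of the exponents for $k=g^sd$ with any $s>0$, and Theorem~\ref{t2} gives extensive chaos with the sharp power of $g$. We know of no earlier result of either kind for a reversible Langevin system. Our results also have limitations. They require weak coupling, and the threshold on $g$ is not explicit. For fixed $g$ and $d\to\infty$, we identify the asymptotics of $\lambda_1$ itself only from below. Theorem~\ref{t3} is a lower bound, and we do not prove that its exponent is sharp.

Section~\ref{s2} gives the notations, the assumptions and an outline of the proof. Section~\ref{s3} treats one coordinate, and Section~\ref{s4} treats the coupled system over a short time. Section~\ref{s5} determines the Lyapunov spectrum. Section~\ref{s6} gives the consequences for numerical integrators, and Section~\ref{s7} evaluates $\Lambda$ for double wells. The lemmas are proved in the Appendix.

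\section{Setup and main ideas}\label{s2}

\subsection{Notations}

\textbf{Coupled dynamics.} We write $z_t=(x_t,v_t)$ for the solution of \eqref{uld} with the potential \eqref{pot}, and $(\mathcal F_t)$ for the filtration. An index $i\le d$ is called a \emph{site}, and $z^i=(x^i,v^i)\in\R^2$. Unless stated otherwise, $z_0\sim\pi$. Let $s_1\ge s_2\ge\cdots$ denote singular values. By the subadditive ergodic theorem,
\begin{equation}\label{lyap}
\lambda_k=\lim_{t\to\infty}\frac1t\log s_k(D_{0,t}),\qquad
\sum_{j\le k}\lambda_j=\inf_{t>0}\frac1t\,\E\sum_{j\le k}\log s_j(D_{0,t}),
\end{equation}
where the limit holds almost surely and in $L^1$.\\[6pt]
\textbf{Free sites.} We write $\zeta_t=(y_t,\dot y_t)$ for the solution of \eqref{uld} in one dimension with the potential $u$. Expectation for $\zeta_0=\zeta$ is denoted by $\E^\zeta$. Put
\[
M(\omega)=\begin{pmatrix}0&1\\-\omega&-\gamma\end{pmatrix},\qquad e_2=\begin{pmatrix}0\\1\end{pmatrix}.
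\]
The tangent process $J_{s,t}$ is the propagator of $M(u''(y_t))$. The copy that starts at $z_0^i$ and is driven by $B^i$ is denoted by $y^i_t$, $J^i_{s,t}$. Given $z_0$, these copies are independent.\\[6pt]
\textbf{Vectors and matrices.} The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. For a family $w=(w^i)_{i\le d}$ of scalars, vectors or matrices, we use the normalized norms
\[
\|w\|_r=\Big(\frac1d\sum_{i=1}^d|w^i|^r\Big)^{1/r}.
\]
For $r\le2$ we have $\|w\|_r\le\|w\|_2$. The triangle inequality holds up to a constant factor depending on $r$. Let $r\in(0,2)$ and $\theta>0$, and note that $1/\sigma(r)=\frac1r-\frac12$. H\"older's inequality gives
\begin{equation}\label{small}
\|w\one_S\|_r\le\theta^{1/\sigma(r)}\|w\|_2\qquad\text{if }\#S\le\theta d .
\end{equation}
The set of large entries $S=\{i:|w^i|^r>\|w\|_r^r/\theta\}$ satisfies
\begin{equation}\label{head}
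\#S\le\theta d,\qquad \|w\one_{S^c}\|_2\le\theta^{-1/\sigma(r)}\|w\|_r .
\end{equation}
\textbf{Universal constants.} The positive constants $C,c$ may depend on $u,\gamma,r$ and on the constant $\kappa$ below. They do not depend on $d$, $g$, $h$ or the particular matrix $A$.

\subsection{Assumptions}

\textbf{A1~~}The function $u\in C^\infty(\R)$ is even, and for some $m,C_1>0$,
\[
|u'(x)-mx|\le C_1,\qquad |u''(x)|\le C_1,\qquad |u'''(x)|\le C_1 .
\]
\textbf{A2~~}The function $u''$ is not constant.\\[6pt]
\textbf{A3~~}The matrix $A$ is symmetric with $\|A\|\le1$, and for some $\kappa>0$,
\[
\|Aq\|_1\ge\kappa\|q\|_2\qquad\text{for all $q\in\R^d$ with at most $\kappa d$ nonzero entries.}
\]
Examples for \textbf{A1} and \textbf{A2} are $\frac12x^2+2\cos x$ and the Gaussian mixture potential $\frac12x^2-\log\cosh(2x)$. We always take $g<\min\{1,m/2\}$. Then $U$ is dissipative and \eqref{uld} is geometrically ergodic for every $\gamma>0$ \cite{MSH}, although $\nabla^2U$ need not be positive outside a ball. We put $K=2+\gamma+C_1$, so that $\|M(\omega)\|\le K-1$ for $|\omega|\le C_1$.

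Assumption \textbf{A3} says that $A$ spreads sparse vectors over many sites. It holds with probability tending to one as $d\to\infty$ if the entries on and above the diagonal are independent and uniform on $\{\pm\frac1{3\sqrt d}\}$. Indeed, $\|A\|\to\frac23$ in probability \cite{AGZ}. For a fixed sparse $q$, the entries $(Aq)^i$ outside the support of $q$ are independent. By the Paley--Zygmund inequality, each has modulus at least $\|q\|_2/6$ with probability at least $3/16$. Hence $\|Aq\|_1\ge c_1\|q\|_2$ except with probability $e^{-c_1d}$, for an absolute constant $c_1$. A union bound over supports and $(c_1/2)$-nets costs $e^{\mathcal O(\kappa\log(1/\kappa))d}$, so a small $\kappa$ works. From now on $A$ is deterministic.

\subsection{Main idea of the estimate of the Lyapunov spectrum}

\begin{enumerate}
\item Suppose that the mass $\sum_i|w^i|^r$ of a tangent vector is shared by many sites. By the law of large numbers, $\|w\|_r$ then grows at the moment rate $\Lambda(r)$. The growth comes from a few sites, so the vector gradually localizes.
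\item The interaction contributes a term of size $g\|w\|_2$, which is negligible while $\|w\|_r\gg g\|w\|_2$. For a vector spread evenly over $k$ sites, this means $k\gg g^{\sigma(r)}d$.
\item Beyond this threshold $w$ is nearly sparse. By \textbf{A3}, the interaction forces a positive fraction of all sites with amplitude $g\|w\|_2$. The response to this forcing cannot cancel (Lemma~\ref{l2}), and the law of large numbers applies again.
\item In both regimes the failure probability is exponentially small in $g^{\sigma(r)}d$ (Lemma~\ref{l4}). A net argument then covers a subspace of this dimension and bounds $\lambda_k$ from below. For the upper bound we repeatedly delete the largest rows of $D_{0,t}$, which changes the rank only slightly.
\item The same estimate separates two solutions with common noise. An explicit Poisson solution converts their distance into a bound on the statistical error.
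\end{enumerate}

\section{Tangent process of a single site}\label{s3}

The function $r\Lambda(r)$ is the moment Lyapunov exponent \cite{Arnold}. Since the phase space is not compact, we need the following uniform version of its existence.

\begin{lemma}\label{l1}
Assume \textbf{A1}, \textbf{A2}. For each $r>0$ there is a number $\Lambda(r)$ with $|\Lambda(r)|\le K-1$ such that, as $t\to\infty$,
\[
\E^\zeta\|J_{0,t}\|^r=e^{r\Lambda(r)t+o(t)},\qquad \E^\zeta|J_{0,t}w|^r=e^{r\Lambda(r)t+o(t)},
\]
uniformly over $|\zeta|\le t^2$ and $|w|=1$. The function $\Lambda$ is continuous and nondecreasing, and $r\Lambda(r)$ is convex.
\end{lemma}

A site also receives forcing from the other sites. For $w\in\R^2$ and a deterministic continuous function $\eta$, put
\begin{equation}\label{forced}
Y_t=J_{0,t}w+\int_0^tJ_{s,t}e_2\,\eta(s)\,\d s .
\end{equation}

\begin{lemma}\label{l2}
Assume \textbf{A1}, \textbf{A2}, and let $r>0$. Let $\mathcal K\subset\R^2\times\R^2\times C[0,1]$ be a compact set of triples $(\zeta,w,\eta)$ with $(w,\eta)\ne(0,0)$. Then
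\[
\E^\zeta\big[\min\{|Y_t|,e^{Kt}\}^r\big]\ge e^{r\Lambda(r)t-o(t)},
\]
uniformly over all $\zeta,w,\eta$ with $(\zeta,w,\eta|_{[0,1]})\in\mathcal K$.
\end{lemma}

Nothing is assumed about $\eta$ after time $1$. The proof compares paths that differ only on $(0,1)$, so that the later forcing drops out.

\section{Estimate of the coupled tangent process}\label{s4}

Fix $r\in(0,2)$ and write $\sigma=\sigma(r)$. For $\delta>0$ with $1/\delta\in\mathbb N$, define
\begin{gather*}
L=\log(1/g),\qquad \alpha=g^{\sigma},\qquad T_2=\delta L,\qquad T_1=\delta T_2,\\
R=e^{\sqrt\delta\,T_2}=e^{T_1/\sqrt\delta},\qquad \rho=e^{-6KT_2}.
\end{gather*}
All statements below hold when $\delta$ is small enough and $g$ is then small enough depending on $\delta$. These thresholds depend on $u,\gamma,\kappa,r$, but not on $d$ or $A$.

\subsection{Comparison with free sites}

For measurable coefficients with $|\omega^i_t|\le C_1$, consider the linear system
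\begin{equation}\label{lin}
\dot w^i_t=M(\omega^i_t)w^i_t-g(Aq_t)^ie_2,\qquad w^i_t=(q^i_t,p^i_t).
\end{equation}
The tangent process corresponds to $\omega^i_t=u''(x^i_t)$. The difference of two solutions of \eqref{uld} with common noise corresponds to $\omega^i_t=\int_0^1u''(x^i_t+sq^i_t)\,\d s$. If $G^i_{s,t}$ is the propagator of $M(\omega^i_t)$, then
\begin{equation}\label{duh}
w^i_t=G^i_{0,t}w^i_0-g\int_0^tG^i_{s,t}e_2\,(Aq_s)^i\,\d s .
\end{equation}
We have the elementary bounds
\begin{equation}\label{crude}
e^{-Kt}\|w_0\|_2\le\|w_t\|_2\le e^{Kt}\|w_0\|_2,\qquad
\big\|w_t-(G^i_{0,t}w^i_0)_i\big\|_2\le gte^{Kt}\|w_0\|_2 .
\end{equation}

\begin{definition}
A site $i$ is \emph{regular} for the coefficients $\omega$ if
\[
|z_0^i|\le L\qquad\text{and}\qquad\int_0^{T_2}|\omega^i_t-u''(y^i_t)|\,\d t\le\rho .
\]
Regularity on a later interval of length $T_2$ is defined in the same way, with the free sites restarted from the state $z$ at its left endpoint.
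\end{definition}

At a regular site, variation of constants gives
\begin{equation}\label{reg}
\|G^i_{s,t}-J^i_{s,t}\|\le\rho\,e^{K(t-s)},\qquad 0\le s\le t\le T_2 .
\end{equation}
For the tangent process, the probability that a site is irregular is smaller than any power of $g$.

\begin{lemma}\label{l3}
Assume \textbf{A1} and $\|A\|\le1$, and let $z_0\sim\pi$. For every $i$ we have $\E|z^i_0|^2\le C$. Moreover, with probability at least $1-Ce^{-cL^2}$,
\[
|z_0^i|\le L\qquad\text{and}\qquad\int_0^{T_2}|u''(x^i_t)-u''(y^i_t)|\,\d t\le\rho/2 .
\]
\end{lemma}

\subsection{Growth over one step}

We measure solutions of \eqref{lin} by the quasi-norm
\[
\Phi(w)=\max\{\|w\|_r,\;Rg\|w\|_2\}.
\]
It satisfies $g\|w\|_2\le\Phi(w)\le\|w\|_2$. The next lemma is the main estimate of the paper.

\begin{lemma}\label{l4}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3}. Let $z_0$ and $w_0\neq0$ be deterministic, with $\|z_0\|_2\le1/\delta$. Put $T=T_1$ if $\Phi(w_0)=\|w_0\|_r$, and $T=T_2$ otherwise. On an event of probability at least $1-\exp(-L^2\alpha d)$,
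\begin{equation}\label{step}
\Phi(w_T)\ge e^{(\Lambda(r)-2\sqrt\delta)T}\,\Phi(w_0)
\end{equation}
holds simultaneously for all coefficients $\omega$ with at most $\alpha d$ irregular sites. In addition, every solution of \eqref{lin} satisfies $\Phi(w_{T_1})\ge e^{-2KT_1}\Phi(w_0)$.
\end{lemma}

To iterate this estimate, let $t_j=jT_1$ and fix $\lambda\in[-K,K]$. Call an index $j$ \emph{successful} for a solution $w$ if
\[
\Phi(w_{t_j+T})\ge e^{\lambda T}\Phi(w_{t_j})\qquad\text{for some }T\in\{T_1,T_2\}.
\]
Starting at time $0$, advance by this $T$ at a successful index and by $T_1$ otherwise, until $t_n$ is reached or passed. An unsuccessful step loses at most a factor $e^{-3KT_1}$ relative to the rate $\lambda$. Hence, if at most $N$ indices $j<n$ are unsuccessful,
\begin{equation}\label{iter}
\log\|w_{t_n}\|_2\ge\log\|w_0\|_2+\lambda t_n-3KT_1N-L-2KT_2 .
\end{equation}

\section{Analysis of the Lyapunov spectrum}\label{s5}

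\begin{theorem}\label{t1}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3}. Let $\gamma>0$, $r\in(0,2)$ and $\eps>0$. There is $g_0>0$, depending only on $u,\gamma,\kappa,r,\eps$, such that for all $0<g\le g_0$, all $d$ and all $1\le k\le2d$,
\begin{align*}
\lambda_k&\ge\Lambda(r)-\eps\qquad\text{if }k\le g^{\sigma(r)}d,\\
\lambda_k&\le\Lambda(r)+\eps\qquad\text{if }k\ge g^{\sigma(r)}d .
\end{align*}
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{t1}. Lyapunov spectrum at weak coupling.}\\[6pt]
\emph{1. Lower bound.} Let $1\le k\le\alpha d$. Fix a $k$-dimensional subspace $E\subset\R^{2d}$ and put $\lambda=\Lambda(r)-3\sqrt\delta$. We claim that each index $j$ is, with probability at least $1-\delta$, successful for all the solutions $D_{0,t}w$ with $w\in E$.

By Lemma~\ref{l3} and Markov's inequality, outside an event of probability $C\delta^2+Ce^{-cL^2}/\alpha$ we have $\|z_{t_j}\|_2\le1/\delta$, and at most $\alpha d$ sites are irregular on $[t_j,t_j+T_2]$. Condition on $\mathcal F_{t_j}$. The $\|\cdot\|_2$-unit sphere of $D_{0,t_j}E$ has a $g^2$-net with at most $(3/g^2)^k\le e^{3L\alpha d}$ points. By Lemma~\ref{l4}, the bound \eqref{step} holds for all net points outside a further event of probability
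\[
e^{(3L-L^2)\alpha d}\le e^{3L-L^2}.
\]
The total exceptional probability is at most $\delta$.

Now compare the solution starting at a unit vector with the solution starting at the nearest net point. For a time $T_2$, their difference has $\Phi\le g^2e^{KT_2}$, while each of them has $\Phi\ge ge^{-KT_2}$. Their values of $\Phi$ therefore agree up to a constant factor. This factor is absorbed by $e^{\sqrt\delta\,T_1}$, and the claim follows.

Let $N_n$ count the indices $j<n$ that are unsuccessful for some $w\in E$, so that $\E N_n\le\delta n$. By \eqref{iter} and the max--min formula for singular values,
\[
\log s_k(D_{0,t_n})\ge\lambda t_n-3KT_1N_n-L-2KT_2 .
\]
Taking expectations and using \eqref{lyap} gives $\lambda_k\ge\Lambda(r)-3\sqrt\delta-3K\delta$.\\[6pt]
\emph{2. Upper bound.} Let $k\ge\alpha d$. Choose $r<r_1<r_2<2$ with $\Lambda(r_2)\le\Lambda(r)+\eps$, and put $\theta=g^{\sigma(r_1)}$. Then $\theta/\alpha\to0$ as $g\to0$, and
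\[
g\,\theta^{-1/\sigma(r_2)}=g^{c_2},\qquad c_2=1-\sigma(r_1)/\sigma(r_2)>0 .
\]
Take $\delta<c_2/(4K)$ and $T=T_2$.

Regard a matrix $W\in\R^{2d\times2d}$ as the family of its blocks of rows $W^i\in\R^{2\times2d}$. Let $W^\flat$ be obtained by setting to zero the blocks with $|W^i|^{r_2}>\|W\|_{r_2}^{r_2}/\theta$. By \eqref{head},
\begin{equation}\label{flat}
\operatorname{rank}(W-W^\flat)\le2\theta d,\qquad \|W^\flat\|_2\le\theta^{-1/\sigma(r_2)}\|W\|_{r_2}.
\end{equation}
Put $W_0=I_{2d}$. Obtain $W_{j+1}$ from $D_{jT,(j+1)T}W_j^\flat$ by setting to zero the blocks of the sites that are irregular on $[jT,(j+1)T]$. Let $n_j$ be the number of these sites.

Apply \eqref{crude} to each column, together with \eqref{reg} and \eqref{flat}. On the regular sites, $W_{j+1}$ equals $(J^i(W_j^\flat)^i)_i$, where $J^i$ is the free propagator over this interval, up to an error whose $\|\cdot\|_{r_2}$-norm is at most
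\[
C(\rho+Tg^{c_2})e^{KT}\|W_j\|_{r_2}\le e^{-2KT}\|W_j\|_{r_2}.
\]
Regular sites belong to the $\mathcal F_{jT}$-measurable set $\{i:|z^i_{jT}|\le L\}$, and $L\le T^2$. Lemma~\ref{l1} therefore gives, for small $g$,
\[
\E\big[\|W_{j+1}\|_{r_2}^{r_2}\,\big|\,\mathcal F_{jT}\big]\le e^{r_2(\Lambda(r_2)+\eps)T}\|W_j\|_{r_2}^{r_2}.
\]
For an integer $n$, put $S=\max\{\theta^{-1/r_2}\|W_n\|_{r_2},e^{-KnT}\}$. Since $\|W_0\|_{r_2}^{r_2}\le2$, Jensen's inequality yields
\[
\E\log S\le(\Lambda(r_2)+\eps)nT+r_2^{-1}\log(3/\theta).
\]

The squared singular values of $W_n^\flat$ sum to $d\|W_n^\flat\|_2^2\le\theta dS^2$. Thus at most $\theta d$ singular values of $W_n^\flat$ exceed $S$. The rank of $D_{0,nT}-W_n^\flat$ is at most $2(n+1)\theta d+2\sum_{j<n}n_j$. Consequently at most
\[
N=(2n+3)\theta d+2\sum_{j<n}n_j
\]
singular values of $D_{0,nT}$ exceed $S$. None of them exceeds $e^{KnT}\le Se^{2KnT}$. The second identity in \eqref{lyap} now gives
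\[
\lambda_k\le\frac1k\sum_{j\le k}\lambda_j\le\Lambda(r_2)+\eps+\frac{\log(3/\theta)}{r_2nT}+\frac{2K\,\E N}{k}.
\]
The ratio $\log(3/\theta)/T$ stays bounded as $g\to0$. We can thus fix $n$, independently of $g$, so that the third term is at most $\eps$. By Lemma~\ref{l3},
\[
\frac{\E N}{k}\le\frac{(2n+3)\theta+Cne^{-cL^2}}{\alpha}\longrightarrow0 .
\]
Hence $\lambda_k\le\Lambda(r)+4\eps$ for small $g$. Replacing $\eps$ by $\eps/4$ completes the proof.\done

\begin{remark}
Two consequences concern the top exponent.
\begin{enumerate}
\item If $g=d^{1/2-1/r}$, then $\lambda_1\to\Lambda(r)$ as $d\to\infty$. For random signs, the entries of $gA$ are then of order $d^{-1/r}$. The case $r=1$ is the analogue for signed couplings of the prediction in \cite{TCGPT}.
\item If $d\to\infty$ first and $g\to0$ afterwards, the lower limit of $\lambda_1$ is at least $\Lambda(2)$. Stability in high dimensions therefore requires $\Lambda(2)\le0$, and almost sure stability of each site is not enough.
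\end{enumerate}
\end{remark}

\begin{theorem}\label{t2}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3} and $\Lambda(2)>0$. Let $n_+$ be the number of positive Lyapunov exponents, and let $\eps>0$. For all sufficiently small $g$, uniformly in $d$,
\[
n_+\ge\lfloor g^{\sigma_*+\eps}d\rfloor .
\]
If $\Lambda$ also takes a negative value, then $n_+\le g^{\sigma_*-\eps}d$, and $\lambda_1<0$ whenever $d\le g^{-\sigma_*+\eps}$.
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{t2}. Number of unstable directions.}\\[6pt]
For the lower bound, apply Theorem~\ref{t1} with $r$ slightly larger than $r_*$, where $\Lambda(r)>0$. If $\Lambda$ takes a negative value, then monotonicity of $\Lambda$ and convexity of $r\Lambda(r)$ give $\Lambda<0$ on $(0,r_*)$. Theorem~\ref{t1} with $r$ slightly smaller than $r_*$ then shows that $\lambda_k<0$ for all $k\ge g^{\sigma_*-\eps}d$.\done

\section{Analysis of the error of numerical integrators}\label{s6}

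\subsection{Solutions that an integrator cannot distinguish}

Let $\beta_n=(B_{nh+s}-B_{nh})_{0\le s\le h}$ be the Brownian path during step $n$.

\begin{definition}\label{d2}
A \emph{numerical integrator with time step $h$} has access to the initial state $z_0$, to the vectors $(\mathcal I\beta_n)_{n\ge0}$, and to auxiliary random variables independent of $(z_0,B)$. Here $\mathcal I$ is a continuous linear map from $C([0,h];\R^d)$ to a finite-dimensional space. An \emph{output} is any measurable function of these data.
\end{definition}

This includes the Euler--Maruyama, UBU and BAOAB integrators and their stochastic gradient versions. The number of gradient evaluations is not restricted. As in \cite{MGY}, we prove lower bounds by constructing a second solution with the same data.

\begin{lemma}\label{l5}
Assume \textbf{A1}, \textbf{A2}, and fix a numerical integrator. On an enlarged filtered space, on which $B$ remains a Brownian motion, there are a process $z'$ and an almost surely finite stopping time $\tau\in h\mathbb N$ with the following properties.
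\begin{enumerate}
\item The joint law of $z'$ and the data of the integrator equals the joint law of $z$ and these data.
\item We have $z'=z$ on $[0,\tau-h]$ and $z'_\tau\ne z_\tau$. From time $\tau$ on, $z'$ is adapted and solves \eqref{uld} with the same $B$ as $z$.
\end{enumerate}
\end{lemma}

The discrepancy at time $\tau$ may be arbitrarily small. By Lemma~\ref{l4}, it grows to a size proportional to the number of sites.

\begin{lemma}\label{l6}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3} and $\Lambda(2)>0$, and let $\eps>0$. If $g$ is small enough depending on $u,\gamma,\kappa,\eps$, and $d\ge g^{-\sigma_*-\eps}$, then the processes of Lemma~\ref{l5} satisfy
\[
\liminf_{t\to\infty}\frac1t\,\E\int_{\tau\wedge t}^t\|z'_s-z_s\|_2^2\,\d s\ge g^{\sigma_*+\eps}.
\]
\end{lemma}

\subsection{Strong error and statistical error}

As the test function we take the virial $f(x)=x\cdot\nabla U(x)/d$, for which $\pi(f)=1$. If $\mathcal L$ is the generator of \eqref{uld}, direct computation shows that $-\mathcal L\phi=f-\pi(f)$ for
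\[
\phi(x,v)=\frac1d\Big(x\cdot v+\frac\gamma2|x|^2+\frac1\gamma H(x,v)\Big).
\]
By It\^o's formula, the error $e(t)=\frac1t\int_0^tf(x_s)\,\d s-\pi(f)$ of the exact time average satisfies
\begin{equation}\label{poisson}
t\,e(t)=\phi(z_0)-\phi(z_t)+\frac{\sqrt{2\gamma}}{d}\int_0^t\Big(x_s+\frac{v_s}{\gamma}\Big)\cdot\d B_s .
\end{equation}
By Lemma~\ref{l3}, the statistical error thus obeys $\lim_{t\to\infty}t\,\E[e^2(t)]\le C/d$.

\begin{theorem}\label{t3}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3} and $\Lambda(2)>0$, and let $\eps>0$. There is $g_0>0$, depending only on $u,\gamma,\kappa,\eps$, such that the following holds for $0<g\le g_0$ and $d\ge g^{-\sigma_*-\eps}$. For every numerical integrator with time step $h\le1$, and all outputs $Z_n\in\R^{2d}$ and $\hat e_N\in\R$,
\begin{align}
\liminf_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\E|Z_n-z_{nh}|^2&\ge g^{\sigma_*+\eps}\,d,\label{strong}\\
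\liminf_{N\to\infty}Nh\;\E|\hat e_N-e(Nh)|^2&\ge g^{\sigma_*+\eps}/d .\label{stat}
\end{align}
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{t3}. Irreducible error of numerical integrators.}\\[6pt]
Take $z'$ from Lemma~\ref{l5}. Put $w=(q,p)=z'-z$ and $t=Nh$, and let $e'(t)$ be the error of the time average along $z'$. The equality of laws and the triangle inequality in $L^2$ give
\[
\E|Z_n-z_{nh}|^2\ge\tfrac14\E|w_{nh}|^2,\qquad \E|\hat e_N-e(t)|^2\ge\tfrac14\E|e'(t)-e(t)|^2 .
\]
For $nh\ge\tau$, the bound \eqref{crude} gives $h|w_{nh}|^2\ge e^{-2K}\int_{nh}^{(n+1)h}|w_s|^2\,\d s$. Lemma~\ref{l6} with $\eps/2$ in place of $\eps$ then proves \eqref{strong}, since a constant factor can be absorbed into $g^{\eps/2}$.

For \eqref{stat}, apply the identity \eqref{poisson} to both solutions on $[\tau\wedge t,t]$. This gives
\[
t\,\big(e'(t)-e(t)\big)=\frac{\sqrt{2\gamma}}d\int_{\tau\wedge t}^t\Big(q_s+\frac{p_s}\gamma\Big)\cdot\d B_s+\mathcal R_N ,
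\]
where
\[
|\mathcal R_N|\le3\max_{n\le N}\Big(|\phi(z_{nh})|+|\phi(z'_{nh})|+\int_{nh}^{(n+1)h}\big(|f(x_s)|+|f(x'_s)|\big)\d s\Big).
\]
Both $z$ and $z'$ are stationary with finite moments of all orders. Bounding the maximum by a sum of fourth powers gives $\E\mathcal R_N^2=\mathcal O(\sqrt N)$. Next, since $\dot q=p$,
\[
\Big|q+\frac p\gamma\Big|^2=|q|^2+\frac{|p|^2}{\gamma^2}+\frac1\gamma\frac{\d}{\d s}|q|^2 .
\]
By the same maximal bound, the integral of the last term has expectation $o(N)$. The It\^o isometry therefore yields
\[
\liminf_{N\to\infty}t\,\E|e'(t)-e(t)|^2\ge\frac cd\liminf_{t\to\infty}\frac1t\,\E\int_{\tau\wedge t}^t\|w_s\|_2^2\,\d s .
\]
Lemma~\ref{l6} with $\eps/2$ completes the proof.\done

\begin{remark}
Theorem~\ref{t3} is compatible with bounds on the bias such as those of \cite{YZ,YZh}. It limits methods that cancel fluctuations by using a common Brownian motion. For example, let $\hat f_l(t)$ be numerical time averages with step $2^{-l}h$ that converge in $L^2$ to the exact time average for each fixed $t$. Put
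\[
V_l=\sup_{t\in h\mathbb N}t\operatorname{Var}\big(\hat f_{l+1}(t)-\hat f_l(t)\big).
\]
An output may be shifted by a constant, so \eqref{stat} also bounds variances. The triangle inequality gives $\sum_{l\ge l_0}\sqrt{V_l}\ge(g^{\sigma_*+\eps}/d)^{1/2}$ for every $l_0$. Hence $\sum_l\sqrt{V_l}=\infty$, and the variances of this multilevel estimator cannot decay geometrically in the level, uniformly in time.
\end{remark}

\section{Evaluation of the spectrum for double-well potentials}\label{s7}

Let $u_1$ satisfy \textbf{A1} with $u_1''(0)=-b<0$, and put
\[
u_a(x)=a^2u_1(x/a),\qquad \mu=\frac{\sqrt{\gamma^2+4b}-\gamma}{2}.
\]
Up to a rescaling of $x$, this is the potential $u_1$ at temperature $a^{-2}$. Each $u_a$ satisfies \textbf{A1} and \textbf{A2}, and we write $\Lambda_a$ for its exponent. The number $\mu$ is the positive eigenvalue of $M(-b)$.

\begin{theorem}\label{t4}
For every $\gamma>0$ and $r>0$,
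\[
\liminf_{a\to\infty}\Lambda_a(r)\ge\Big(1-\frac1r\Big)\mu .
\]
If in addition $-b\le u_1''\le\gamma^2/4$, then $\Lambda_a(r)<(1-\frac1r)\mu$ for all $a>0$ and $r\ge1$.
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{t4}. Moment exponents at low temperature.}\\[6pt]
\emph{1. Lower bound.} First consider the potential $-by^2/2$. The coordinates $\xi^+=\dot y+(\mu+\gamma)y$ and $\xi^-=\dot y-\mu y$ satisfy
\[
\dot\xi^+=\mu\xi^++\sqrt{2\gamma}\dot B,\qquad \dot\xi^-=-(\mu+\gamma)\xi^-+\sqrt{2\gamma}\dot B .
\]
Start in the square $\Omega=\{|\xi^\pm|\le1\}$. The Gaussian vector $(e^{-\mu T}\xi_T^+,\xi^-_T)$ has bounded mean, and its covariance has a nondegenerate limit as $T\to\infty$. Hence $|\xi_T^\pm|\le\frac12$ with probability at least $2ce^{-\mu T}$, for large $T$ and with $c$ independent of $T$. Choose $R_T$ so that this event, intersected with $\{\max_{t\le T}|y_t|\le R_T\}$, has probability at least $ce^{-\mu T}$ for every starting point in $\Omega$.

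As $a\to\infty$, we have $u_a'(y)\to-by$ and $u_a''(y)\to-b$ locally uniformly. Fix $0<b'<b$. By Gronwall's inequality, for large $a$ and on the event above, the solution for $u_a$ with the same noise ends in $\Omega$ and satisfies $u_a''(y_t)\le-b'$ on $[0,T]$. This happens on $n$ consecutive intervals with probability at least $(ce^{-\mu T})^n$.

The matrix $M(-b')$ has nonnegative off-diagonal entries, so on this event $J_{0,nT}\ge e^{nTM(-b')}\ge0$ entrywise. If $\mu'$ is the positive eigenvalue of $M(-b')$, it follows that
\[
r\Lambda_a(r)\ge r\mu'-\mu+T^{-1}\log c .
\]
Let $a\to\infty$, and then $b'\to b$ and $T\to\infty$.\\[6pt]
\emph{2. Upper bound.} In the coordinates $(q,p+\gamma q/2)$, the matrix $M(\omega)$ has diagonal entries $-\gamma/2$ and off-diagonal entries $1$ and $\gamma^2/4-\omega$. In these coordinates, $0\le J_{0,t}\le e^{tM(-b)}$ entrywise. In particular $\|J_{0,t}\|\le Ce^{\mu t}$.

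Let $w$ be a unit vector with nonnegative entries in these coordinates. Positivity and geometric ergodicity give
\[
\int_0^1\E^{sw}|J_{0,t}w|\,\d s\le C\Big|\int_0^1\E^{sw}[J_{0,t}w]\,\d s\Big|=C\big|\E^w\zeta_t-\E^0\zeta_t\big|\le Ce^{-ct}.
\]
By Lemma~\ref{l1}, $\Lambda_a(1)<0$. The claim follows from $\E\|J_{0,t}\|^r\le Ce^{(r-1)\mu t}\,\E\|J_{0,t}\|$.\done\\[6pt]
For instance, take $u_1(x)=\frac12x^2+2\cos x$ and any $\gamma\ge2\sqrt3$. At $g=0$ all Lyapunov exponents are negative, because $\Lambda_a(1)<0$. As $a\to\infty$ we have $r_*\to1$ and $\sigma_*\to2$. Taking the limits $d\to\infty$, $g\to0$ and $a\to\infty$ in this order, the upper and lower limits agree, and
\[
\lambda_{\lceil g^sd\rceil}\longrightarrow\mu\Big(\frac12-\frac1s\Big),\qquad s\ge2 .
\]

\section{Conclusion}

For weakly and densely coupled Langevin dynamics, the Lyapunov exponent of index $g^{\sigma(r)}d$ is asymptotically the $L^r$ exponent of one site. The onset of chaos and the number of unstable directions are thereby reduced to a one-dimensional problem. When $\Lambda(2)>0$, as for double wells at low temperature, the chaos is extensive. The long-time strong error then does not vanish with the time step, and neither does the part of the statistical error that common noise leaves uncancelled.

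Three questions remain open. The first is an upper bound on $\lambda_1$ that tends to $\Lambda(2)$ as $g\to0$, uniformly in $d$. It would require control of the rare sites with a large local field $(Ax)^i$. The second is whether the exponent $\sigma_*$ in Theorem~\ref{t3} is sharp. The third is the spectrum for short-range interactions, for which \textbf{A3} fails.

\section*{Appendix~~Proofs of the lemmas in Sections~\ref{s3} to \ref{s6}}

\emph{Proof of Lemmas~\ref{l1} and \ref{l2}. Moment growth at a single site.}\\[6pt]
Put $F_t(\zeta)=\E^\zeta\|J_{0,t}\|^r$. We repeatedly use $\|J_{s,t}^{\pm1}\|\le e^{(K-1)(t-s)}$.\\[6pt]
\emph{1. Shifting a path.} We use a change of measure as in \cite{GW}. Let $\chi$ be a smooth deterministic function that vanishes on $[1,\infty)$, and put $\zeta'=\zeta+(\chi(0),\dot\chi(0))$. The process $y+\chi$ solves the one-site equation from $\zeta'$ with the additional force
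\[
\ddot\chi+\gamma\dot\chi+u'(y+\chi)-u'(y).
\]
This force is bounded by $C\|\chi\|_{C^2}$ and vanishes after time $1$. Its Girsanov density therefore has bounded moments of every order. By H\"older's inequality, every path functional $0\le X\le1$ satisfies
\[
\E^\zeta X(y+\chi)\le C_\vartheta\big(\E^{\zeta'}X(y)\big)^{1-\vartheta},\qquad 0<\vartheta<1 .
\]
Since $\vartheta$ is arbitrary, we obtain the following. If $0\le X\le e^{Ct}$ and $\E^\zeta X(y+\chi)\ge e^{-Ct}$, then
\begin{equation}\label{shift}
\E^{\zeta'}X(y)\ge e^{-o(t)}\,\E^\zeta X(y+\chi).
\end{equation}
This holds uniformly in $\zeta$, in $X$, and in $\chi$ from a bounded subset of $C^2$.\\[6pt]
\emph{2. Dependence on the initial state.} Taking $X=\|J_{1,t}\|^r$ in \eqref{shift} shows that $F_t(\zeta')=e^{o(t)}F_t(\zeta)$, uniformly over $|\zeta-\zeta'|\le C$. The matrix $M(m)$ is stable, so \textbf{A1} gives
\begin{equation}\label{ou}
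\Big|\zeta_s-e^{sM(m)}\zeta-\sqrt{2\gamma}\int_0^se^{(s-s')M(m)}e_2\,\d B_{s'}\Big|\le C .
\end{equation}
Let $|\zeta|\le t^2$ and $s=\sqrt t$. By \eqref{ou}, the solutions from $\zeta$ and from $0$ with common noise are within distance $C$ at time $s$. The Markov property gives $F_t(\zeta)=e^{\mathcal O(s)}\E^\zeta F_{t-s}(\zeta_s)$. Hence
\begin{equation}\label{unif}
F_t(\zeta)=e^{o(t)}F_t(0)\qquad\text{uniformly over }|\zeta|\le t^2 .
\end{equation}
\emph{3. Response to forcing.} Fix $(\zeta,w,\eta)\in\mathcal K$ and a smooth path $\bar y$ with initial data $\zeta$. Write $Y_t[y]$ for \eqref{forced} evaluated along a path $y$. We claim that the points $Y_1[\bar y+\chi]$, for $\chi\in C_c^\infty(0,1)$, do not all lie on a line.

Suppose that $\nu\cdot Y_1$ is constant on these paths for some $\nu\ne0$. The vector $Y_1$ depends on the path only through the bounded coefficient $\omega=u''(y)$, and continuously in $L^1(0,1)$. By density, $\nu\cdot Y_1$ is constant over all measurable $\omega$ with values in the range of $u''$. By \textbf{A2}, this range is an interval with an interior point $\omega_0$. Differentiating at $\omega\equiv\omega_0$ gives
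\[
\big(\nu\cdot e^{(1-s)M(\omega_0)}e_2\big)\,Q(s)=0,\qquad 0\le s\le1,
\]
where $Q$ is the first component of $Y$. The first factor is analytic. It is not identically zero, since $e_2$ and $M(\omega_0)e_2$ are linearly independent. So $Q\equiv0$. The second component of $Y$ is $\dot Q$, so $Y\equiv0$, and hence $w=0$ and $\eta=0$ on $[0,1]$. This contradiction proves the claim.

Choose $\chi_0,\chi_1,\chi_2\in C_c^\infty(0,1)$ for which the three points $Y_1[\bar y+\chi_j]$ are affinely independent. By continuity, the matrix with columns
\[
Y_1[y+\chi_j]-Y_1[y+\chi_0],\qquad j=1,2,
\]
has a bounded inverse for all triples near $(\zeta,w,\eta)$ and all $y$ in a $C^1[0,1]$-neighborhood $\mathcal N$ of $\bar y$. The path $y$ is a continuous function of its initial state and of $B$, and $\bar y$ arises from some continuous $B$. Since Wiener measure has full support, $\P(y\in\mathcal N)$ is bounded below for initial states near $\zeta$.

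The three paths $y+\chi_j$ agree after time $1$, so
\[
Y_t[y+\chi_j]-Y_t[y+\chi_0]=J_{1,t}\big(Y_1[y+\chi_j]-Y_1[y+\chi_0]\big).
\]
On $\{y\in\mathcal N\}$ this gives $\max_j|Y_t[y+\chi_j]|\ge c'\|J_{1,t}\|$, for some $c'\in(0,1]$. For $X=\min\{|Y_t|,e^{Kt}\}^r$, the Markov property and \eqref{unif} yield
\[
\sum_{j=0}^2\E X(y+\chi_j)\ge(c')^r\,\E\big[\one_{\{y\in\mathcal N\}}F_{t-1}(\zeta_1)\big]\ge e^{-o(t)}F_t(0).
\]
Apply \eqref{shift} to the largest term, and cover $\mathcal K$ by finitely many neighborhoods. We obtain, uniformly over $\mathcal K$,
\begin{equation}\label{resp}
\E^\zeta\big[\min\{|Y_t|,e^{Kt}\}^r\big]\ge e^{-o(t)}F_t(0).
\end{equation}
\emph{4. Existence of the limit.} Let $|\zeta|\le t^2$ and $|w|=1$. By \eqref{ou}, we have $|\zeta_{\sqrt t}|\le C$ with probability at least $\frac12$. Applying \eqref{resp} with $\eta=0$ from that time on gives
\[
\E^\zeta|J_{0,t}w|^r\ge e^{-o(t)}F_t(0).
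\]
Also by \eqref{ou}, $\P^\zeta(|\zeta_t|>t^2)\le Ce^{-ct^4}$. The last display therefore remains true with the indicator of $\{|\zeta_t|\le t^2\}$ inserted. Iterating by the Markov property gives $F_{nt}(0)\ge(e^{-o(t)}F_t(0))^n$ for all $n$. Since $\log F_t(0)$ is Lipschitz in $t$,
\[
\liminf_{s\to\infty}\frac1s\log F_s(0)\ge\limsup_{t\to\infty}\frac1t\log F_t(0).
\]
Thus the limit exists, and we call it $r\Lambda(r)$. The estimates in both lemmas follow. Jensen's and H\"older's inequalities give the monotonicity of $\Lambda$ and the convexity of $r\Lambda(r)$, which implies continuity.\done\\[10pt]
\emph{Proof of Lemma~\ref{l3}. Probability of an irregular site.}\\[6pt]
We first show that
\begin{equation}\label{subg}
\pi(e^{\xi\cdot x})\le e^{C|\xi|^2},\qquad\xi\in\R^d,
\end{equation}
using the Gaussian decomposition of \cite{BB}. Put
\[
\ell(s)=\log\int_\R e^{sx-u(x)-gx^2}\d x,\qquad \Sigma=g(2I_d-A).
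\]
The eigenvalues of $\Sigma$ lie in $[g,3g]$. The function $\ell$ is even, and $\ell''(s)$ is the variance of the corresponding tilted law. Let $\bar x=s/(m+2g)$. Integration by parts under this law gives
\[
(m+2g)\,\E(x-\bar x)^2\le1+C_1\E|x-\bar x|,
\]
and hence $0\le\ell''\le C$.

The law of $x$ under $\pi$ is the marginal of the density on $(x,s)\in\R^{2d}$ proportional to
\[
\exp\Big(s\cdot x-\frac12s\cdot\Sigma^{-1}s-\sum_iu(x^i)-g|x|^2\Big).
\]
The marginal of $s$ is symmetric, with potential $\frac12s\cdot\Sigma^{-1}s-\sum_i\ell(s^i)$. For small $g$, the Hessian of this potential is at least $I_d$. Conditioning on $s$ gives
\[
\pi(e^{\xi\cdot x})=\E\exp\sum_i\big(\ell(s^i+\xi^i)-\ell(s^i)\big)\le e^{C|\xi|^2}\,\E\exp\sum_i\xi^i\ell'(s^i).
\]
The last sum has mean zero and is $C|\xi|$-Lipschitz in $s$. Under a law whose potential has Hessian at least $I_d$, a centered Lipschitz function $X$ satisfies $\E e^X\le e^{\operatorname{Lip}(X)^2/2}$ \cite{BGL}. This proves \eqref{subg}.

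The rows of $A$ have norm at most one. So $z^i$ and $(Ax)^i$ have Gaussian tails under $\pi$, uniformly in $i$ and $d$. By stationarity and Jensen's inequality, the same holds for $\frac1L\int_0^L|(Ax_t)^i|\,\d t$. With probability at least $1-Ce^{-cL^2}$, we therefore have
\[
|z^i_0|\le L,\qquad\int_0^L|(Ax_t)^i|\,\d t\le L^2 .
\]
Gronwall's inequality then gives $|x^i_t-y^i_t|\le gL^2e^{KT_2}$ on $[0,T_2]$. Finally, $C_1T_2\,gL^2e^{KT_2}\le\rho/2$ when $7K\delta<1$ and $g$ is small.\done\\[10pt]
\emph{Proof of Lemma~\ref{l4}. Growth over one step.}\\[6pt]
Write $w=w_0$ and $\Lambda=\Lambda(r)$. Note that $\Lambda-\delta\ge-K$ and $r<2$. We use the Chernoff bound for independent random variables $X_i\in[0,b]$:
\begin{equation}\label{cher}
\P\Big(\sum_iX_i\le\frac12\sum_i\E X_i\Big)\le\exp\Big(-\frac1{8b}\sum_i\E X_i\Big).
\end{equation}
We may assume that at most $\alpha d$ sites have $|z^i_0|>L$, since otherwise the first assertion is vacuous.\\[6pt]
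\emph{1. Spread vectors.} Suppose $\Phi(w)=\|w\|_r=1$. Then $T=T_1$ and $\|w\|_2\le1/(Rg)$. Put $\theta=\alpha R^{\sigma/2}$ and
\[
I=\{i:|w^i|^r\le1/\theta,\ |z_0^i|\le L\}.
\]
The complement of $I$ is the union of two sets of at most $\theta d$ sites. By \eqref{small}, the restriction of $w$ to either set has $\|\cdot\|_r$-norm at most $R^{-1/2}$. Hence $\sum_{i\in I}|w^i|^r\ge d/2$.

The variables $X_i=|J^i_{0,T}w^i|^r$, $i\in I$, are independent and bounded by $e^{2KT}/\theta$. Since $L\le T^2$, Lemma~\ref{l1} gives $\sum_{i\in I}\E X_i\ge\frac d2e^{r(\Lambda-\delta)T}$. By \eqref{cher},
\begin{equation}\label{main1}
\big\|(J^i_{0,T}w^i)_i\big\|_r\ge c\,e^{(\Lambda-\delta)T}
\end{equation}
except with probability $\exp(-\theta d\,e^{-4KT}/16)$. For small $\delta$ we have $\theta e^{-4KT}\ge\alpha e^T\ge16L^2\alpha$, as required.

Now take any coefficients with at most $\alpha d$ irregular sites. The difference between $w_T$ and the vector in \eqref{main1} consists of three terms. Their $\|\cdot\|_r$-norms are bounded as follows.
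\begin{itemize}
\item The interaction term is at most $Te^{KT}/R$, by \eqref{crude}.
\item The term $(G^i_{0,T}-J^i_{0,T})w^i$ on regular sites is at most $\rho e^{KT}$, by \eqref{reg}.
\item The same term on irregular sites is at most $2e^{KT}/R$, by \eqref{small}.
\end{itemize}
Each bound is at most $e^{-2KT}$. Therefore $\|w_T\|_r\ge ce^{(\Lambda-\delta)T}$, which implies \eqref{step}.\\[6pt]
\emph{2. Nearly sparse vectors.} Suppose $\|w\|_2=1$ and $\|w\|_r<Rg$. Then $T=T_2$ and $\Phi(w)=Rg$. Put $\theta=\sqrt\alpha$, which is at most $\kappa$, and let $S$ be the set of large entries in \eqref{head}. By \eqref{head} and \eqref{crude}, for all coefficients and all $t\le T$,
\begin{equation}\label{tail}
\|w_t\one_{S^c}\|_2\le e^{KT}(R\sqrt g+gT)\le\rho .
\end{equation}

We first make the forcing deterministic by means of a net. Since $\dot q=p$ and $\|\ddot q_t\|_2\le Ke^K$ on $[0,1]$, Taylor's formula gives $\max_{t\le1}\|q_t\|_2\ge2c_0$, with $c_0>0$ depending only on $K$. Hence $q\one_S$ belongs to the set $\mathcal Q$ of $C^1$ paths $\psi:[0,T]\to\R^d$, supported on $S$, such that
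\[
\|\psi_t\|_2\le e^{Kt},\qquad\|\dot\psi_t\|_2\le e^{Kt},\qquad\max_{t\le1}\|\psi_t\|_2\ge c_0 .
\]
Discretize time with mesh $\rho e^{-KT}/8$, and the values with precision $\rho/8$. Choosing one path from each nonempty class gives a $\rho$-net $\mathcal Q'\subset\mathcal Q$ for the norm $\max_t\|\cdot\|_2$, with
\begin{equation}\label{entropy}
\log\#\mathcal Q'\le C\,\#S\;T^2e^{7KT}\le\theta d\,e^{8KT}.
\end{equation}

Fix $\psi\in\mathcal Q'$ and define the independent vectors
\[
Y^i=J^i_{0,T}w^i-g\int_0^TJ^i_{s,T}e_2\,(A\psi_s)^i\,\d s .
\]
Choose $t_*\le1$ with $\|\psi_{t_*}\|_2\ge c_0$. By \textbf{A3} and the Paley--Zygmund inequality, at least $\kappa^2d/4$ sites have $|(A\psi_{t_*})^i|\ge\kappa c_0/2$. By Markov's inequality, a set $I$ of at least $\kappa^2d/8$ of these sites also satisfies
\[
|z^i_0|\le C/\delta,\qquad\|(A\psi)^i\|_{H^1(0,1)}\le C .
\]
For $i\in I$, consider the triple
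\[
\Big(z^i_0,\ \frac{w^i}{g+|w^i|},\ \frac{-g(A\psi)^i|_{[0,1]}}{g+|w^i|}\Big).
\]
It is bounded in $\R^2\times\R^2\times H^1(0,1)$. The norm of its second component and the supremum norm of its third add up to at least $\min\{1,\kappa c_0/2\}$. All such triples therefore lie in one compact set as in Lemma~\ref{l2}, which does not depend on $g$ or $d$. For small $g$, the variables
\[
X_i=\min\Big\{\frac{|Y^i|}{g+|w^i|},\,e^{KT}\Big\}^r\le e^{2KT},\qquad i\in I,
\]
thus satisfy $\E X_i\ge e^{r(\Lambda-\delta)T}$.

By \eqref{cher} and \eqref{entropy}, the bound $\sum_{i\in I}X_i\ge cd\,e^{r(\Lambda-\delta)T}$ holds for all $\psi\in\mathcal Q'$ simultaneously, except with probability
\[
\exp\big(\theta d\,e^{8KT}-cd\,e^{-4KT}\big)\le\exp(-L^2\alpha d).
\]
Here we have taken $12K\delta<\sigma/2$. Removing any $\alpha d$ sites lowers the sum by at most $\alpha d\,e^{2KT}$, which is negligible. Since $|Y^i|^r\ge g^rX_i$, on this event
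\begin{equation}\label{main2}
\|Y\one_{\mathrm{regular}}\|_r\ge c\,g\,e^{(\Lambda-\delta)T}
\end{equation}
for every $\psi\in\mathcal Q'$ and all coefficients with at most $\alpha d$ irregular sites.

Given such coefficients, take $\psi\in\mathcal Q'$ within distance $\rho$ of $q\one_S$. By \eqref{tail}, $\|q_t-\psi_t\|_2\le2\rho$ on $[0,T]$. Then \eqref{duh} and \eqref{reg} give
\[
\|(w_T-Y)\one_{\mathrm{regular}}\|_r\le C\rho\,e^{KT}\big(\|w\|_r+3gT\big)\le g\,e^{-2KT}.
\]
Together with \eqref{main2}, this yields $\Phi(w_T)\ge cR^{-1}e^{(\Lambda-\delta)T}\Phi(w)$. Since $R=e^{\sqrt\delta\,T}$, the bound \eqref{step} follows.\\[6pt]
\emph{3. The deterministic bound.} If $\Phi(w)=Rg\|w\|_2$, the last assertion follows from \eqref{crude}. If $\Phi(w)=\|w\|_r=1$, then $\|(G^i_{0,T_1}w^i)_i\|_r\ge e^{-KT_1}$. The interaction term is at most $e^{-2KT_1}$, as in step~1. Hence $\|w_{T_1}\|_r\ge ce^{-KT_1}\ge e^{-2KT_1}$.\done\\[10pt]
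\emph{Proof of Lemma~\ref{l5}. Resampling one time step.}\\[6pt]
Let $\Psi(z,\beta)$ be the exact solution at time $h$, for the initial state $z$ and the driving path $\beta$. It is continuous in $\beta$. For a Brownian path $\beta$, the conditional mean $\Pi\beta=\E[\beta\,|\,\mathcal I\beta]$ is a linear function of $\mathcal I\beta$. Take independent Brownian paths $\tilde\beta_n$, include them in $\mathcal F_0$, and put
\[
\beta_n'=\Pi\beta_n+\tilde\beta_n-\Pi\tilde\beta_n .
\]
Each pair $(\beta_n,\beta_n')$ is exchangeable, and $\mathcal I\beta'_n=\mathcal I\beta_n$.

We claim that $P(z)=\P\big(\Psi(z,\beta_0)\ne\Psi(z,\beta_0')\big)$ is positive for every $z$. Otherwise, continuity and the full support of Wiener measure imply that $\Psi(z,\cdot)$ is constant along $\ker\mathcal I$. Its derivative in a smooth direction $\chi$ with $\chi(0)=0$ is
\[
\sqrt{2\gamma}\int_0^h\Gamma(s)\dot\chi(s)\,\d s,\qquad\Gamma(s)=D_{s,h}\begin{pmatrix}O_d\\I_d\end{pmatrix}.
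\]
Thus $\Gamma$ lies in one finite-dimensional space of functions, whatever the driving path is. Every smooth path $x$ with the initial data $z$ arises from some driving path. By approximation, $\Gamma$ lies in the same space when it is computed along a step function $x$.

Choose $a_1,a_2$ with $u''(a_1)\ne u''(a_2)$. Let all coordinates of $x$ jump from $a_1$ to $a_2$ at a time $s_0\in(0,h)$. The matrix $\Gamma(s_0)$ has full rank, and
\[
\ddot\Gamma=\gamma\dot\Gamma-\Gamma\,\nabla^2U(x_s).
\]
So $\ddot\Gamma$ has a jump at $s_0$ and nowhere else. The functions $\Gamma$ for different $s_0$ are therefore linearly independent. This contradiction proves the claim.

Let $\nu$ be the first $n$ with $\Psi(z_{nh},\beta_n)\ne\Psi(z_{nh},\beta_n')$. The sequence $P(z_{nh})$ is stationary and positive, so its sum diverges almost surely. By the conditional Borel--Cantelli lemma, $\nu<\infty$ almost surely.

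For fixed $n$, exchanging $\beta_n$ and $\beta'_n$ preserves the probability measure and maps $\{\nu=n\}$ onto itself. Hence exchanging $\beta_\nu$ and $\beta'_\nu$ also preserves the measure. It leaves the data of the integrator unchanged. Let $z'$ be the solution after this exchange, and put $\tau=(\nu+1)h$. Both assertions follow.\done\\[10pt]
\emph{Proof of Lemma~\ref{l6}. Separation of solutions with common noise.}\\[6pt]
Choose $r\in(r_*,2)$ with $\sigma(r)\le\sigma_*+\eps/3$. Then $\Lambda(r)>0$ and $\alpha d\ge1$. Take $\delta$ so small that
\[
\lambda=\Lambda(r)-2\sqrt\delta\ge6K\delta,\qquad17K\delta\le\eps/3 .
\]
After time $\tau$, the difference $w=z'-z$ is a nonzero solution of \eqref{lin} with $|\omega^i_t-u''(x^i_t)|\le C_1|q^i_t|$. It is bounded on each path. Indeed, by \textbf{A1} it solves the stable linear equation with stiffness matrix $mI_d+gA$ and a bounded force.

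Call an index $j$ with $t_j\ge\tau$ \emph{near} if $\|w_{t_j}\|_2^2\le\alpha e^{-15KT_2}$, and \emph{far} otherwise. At a near index, \eqref{crude} gives
\[
\frac1d\sum_i\Big(\int_{t_j}^{t_j+T_2}|q^i_t|\,\d t\Big)^2\le T_2^2\,\alpha\,e^{-13KT_2}.
\]
By Markov's inequality, at most $\alpha d/2$ sites have $C_1\int_{t_j}^{t_j+T_2}|q_t^i|\,\d t>\rho/2$. Outside an event of probability $C\delta^2+Ce^{-cL^2}/\alpha$, we have $\|z_{t_j}\|_2\le1/\delta$, and at most $\alpha d/2$ sites violate the conclusion of Lemma~\ref{l3} on this interval. There are then at most $\alpha d$ irregular sites. Lemma~\ref{l4}, applied conditionally on $\mathcal F_{t_j}$, shows that
\[
\P(j\text{ is near and unsuccessful})\le\delta .
\]

Among the indices $j<n$, let $N_n$ count those that are near and unsuccessful, and let $N_n'$ count those that are far. Apply \eqref{iter} from the first grid time after $\tau$. Since $w$ is bounded, almost surely
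\[
\liminf_{n\to\infty}\frac{N_n+N_n'}{n}\ge\frac{\lambda}{3K}\ge2\delta .
\]
Fatou's lemma and $\E N_n\le\delta n$ give $\liminf_n\E N_n'/n\ge\delta$. By \eqref{crude}, each far index satisfies
\[
\int_{t_j}^{t_{j+1}}\|w_s\|_2^2\,\d s\ge T_1\,\alpha\,e^{-17KT_2}.
\]
The lower limit in the lemma is therefore at least $\delta\,g^{\sigma_*+2\eps/3}$. This exceeds $g^{\sigma_*+\eps}$ for small $g$.\done

\end{document}
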